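# A Short Proof for Scale-free Adversarial Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhang (2024) proved that adversarial Markov decision processes (MDPs) with unknown transitions and bandit feedback can be learned without knowing the scale of the losses. Their high-probability regret bound is $\tilde{\mathcal O}(\sum_h \ell_{\infty,h}S^{3/2}\sqrt{AT})$. We give a short, elementary proof of this guarantee through a simpler algorithm. The learner plans in an entrywise lower estimate of the transition function, which only grows over time, so that the main error terms telescope. The proof uses no earlier regret bound or exploration guarantee. It also gives the stronger rate $\tilde{\mathcal O}(\sum_h \ell_{\infty,h}S\sqrt{AT})$, which Chen and Zhang left open.

**Keywords:** adversarial MDP, unknown loss scale, bandit feedback, high-probability regret.

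## 1 Introduction

In adversarial reinforcement learning, a learner repeatedly traverses an MDP with unknown dynamics while an adversary changes the losses between episodes. Most algorithms are tuned to a known loss range. A *scale-free* algorithm is given no such range. Its difficulty is that very large losses may sit in states that it seldom visits.

The main theorem of Chen and Zhang (2024) shows that $\sqrt T$ regret is still achievable. Their algorithm, `SCB-RL`, first runs the stochastic RL algorithm `MVP` once per state to find exploration policies. It then runs a modification of `UOB-REPS` on clipped losses. The proof imports the variance-dependent regret bound of `MVP` (Zhang et al., 2023). It repeats the analysis of `UOB-REPS`, importing the key lemmas of Jin et al. (2020a), and it treats the clipping error separately at each dyadic scale. We know of no other proof of the theorem.

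We prove the guarantee in the same setting without these components. The algorithm we analyze is different from `SCB-RL`, and this change is what makes the proof short.

| | Chen and Zhang (2024) | This paper (Theorem 2) |
|---|---|---|
| Regret | $\tilde{\mathcal O}(\sum_h\ell_{\infty,h}S^{3/2}\sqrt{AT})$ | $\mathcal O(\sum_h\ell_{\infty,h}S\sqrt{AT}\log(2SAT/\delta))$ |
| Exploration | $S$ preliminary runs of `MVP` | planning in the current model |
| Transitions | confidence sets and upper occupancy bounds | one lower estimate |
| Clipping error | waiting times at every dyadic scale | one telescoping sum |
| Imported results | `MVP` regret bound; three lemmas on `UOB-REPS` | Chernoff's bound; Hoeffding's lemma |

*Table 1: The two results and what their proofs use.*

The simplification rests on three observations.

1. If losses are clipped at the largest magnitude seen so far, the **observed clipping errors telescope**.
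2. A lower estimate of the transitions underestimates the visitation probabilities of every policy. Hence **any exploration planned in the model really takes place**, and no exploration phase is needed.
3. Both the thresholds and the comparator's occupancy measure in the model are nondecreasing. Hence **summation by parts** handles the changing scale and the changing model together.

## 2 Related Works

**Scale-free learning.** Scale-free bandits were studied by Putta and Agrawal (2022) and Hadiji and Stoltz (2023), among others. From Chen and Zhang (2024) we keep the per-layer thresholds, the mixing with exploration policies, and the split of the regret into a clipped part and a clipping error. Clipping at the running maximum so that the errors telescope is the device of Cutkosky (2019) for full-information problems.

**High probability regrets.** Our update combines familiar ideas. It overestimates rewards, as `EXP3.P` does (Auer et al., 2002). It is linear in the reward, like `Prod` (Cesa-Bianchi et al., 2007); Zimmert and Marinov (2024) give a different `Prod` variant without importance weights. It adds a small constant to every coordinate, as fixed share does (Herbster and Warmuth, 1998). Cesa-Bianchi et al. (2012) showed that fixed share copes with moving comparators and monotone weights.

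**Unknown transitions.** Entropic projection onto occupancy measures is due to Zimin and Neu (2013). For losses in $[0,1]$, Jin et al. (2020a) obtained $\tilde{\mathcal O}(HS\sqrt{AT})$ regret. Li and Tsuchiya (2026) and Zhang (2026) recently reached the optimal leading term $\tilde{\mathcal O}(H\sqrt{SAT})$, for a known loss range and an oblivious adversary. Both use transition functions of total mass below one, and lower confidence transitions already appear in Jin et al. (2023). Treating the missing mass optimistically goes back to `R-max` (Brafman and Tennenholtz, 2002). We also borrow exploration by maximizing reach probabilities (Jin et al., 2020b), the exploration reward $1/N$ (Ménard et al., 2021), and the use of a factor $1+1/H$ per layer (Azar et al., 2017).

## 3 Adversarial Multi-armed Bandit

The treatment of the clipping error is easiest to see for bandits. Only inequality (1) and Lemma 1 are needed later.

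### 3.1 Expected clipping error

In round $t$, the adversary picks $\ell_t\in\mathbb R^n$, and the learner draws an arm $k_t\sim q_t$ and observes $\ell_{t,k_t}$. Put $\ell_\infty=\max_{t,k}|\ell_{t,k}|$. Let $C_t$ be the largest magnitude observed before round $t$, with $C_1=0$.

Clipping to $[-C_t,C_t]$ changes the loss of arm $k$ by $\xi_{t,k}=(|\ell_{t,k}|-C_t)_+$. On the played arm this equals $C_{t+1}-C_t$. So if every arm always has probability at least $\alpha$,
$$
\mathbb E\sum_{t,k}\xi_{t,k}\le\frac1\alpha\,\mathbb E\sum_t\xi_{t,k_t}=\frac{\mathbb E[C_{T+1}]}{\alpha}\le\frac{\mathbb E[\ell_\infty]}{\alpha}.
$$
The doubled thresholds of Chen and Zhang satisfy $\xi_{t,k_t}\le C_{t+1}-C_t$ and $C_{T+1}\le2\ell_\infty$. This line therefore also replaces the dyadic argument in their bound on expected bandit regret.

### 3.2 High probability bounds

Against an adaptive adversary the loss scale is random, so we cannot divide by it before applying a concentration inequality. We sum by parts instead. For real numbers $c_t$ and $0=w_0\le w_1\le\dots\le w_T$,
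$$
\sum_{t=1}^T w_tc_t=\sum_{\tau=1}^T(w_\tau-w_{\tau-1})\sum_{t=\tau}^Tc_t\le w_T\max_{\tau\le T}\sum_{t=\tau}^Tc_t. \tag{1}
$$

**Lemma 1.** *Let $(\mathcal F_t)$ be a filtration, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\iota>0$. Let $Z_t,X_t$ be $\mathcal F_{t+1}$-measurable and let $B_t$ be $\mathcal F_t$-measurable. Each conclusion below holds with probability at least $1-Te^{-\iota}$.*

*(a) If $\mathbb E_te^{Z_t}\le1$ for all $t$, then $\sum_tw_tZ_t\le\iota w_T$ simultaneously for all $0\le w_1\le\dots\le w_T$.*

*(b) If $0\le X_t\le B_t$ for all $t$, then $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\iota\max_tB_t$.*

The proof is in Appendix A. The weights in (a) may be chosen in hindsight.

## 4 Adversarial Markov Decision Process

We use the model of Chen and Zhang (2024). There is a start layer $\mathcal S_0=\{s_0\}$, followed by layers $\mathcal S_1,\dots,\mathcal S_H$ of $S/H$ states each. There are $A$ actions. An unknown transition function $P$ leads from each layer to the next, and an episode ends after layer $H$. We write $i=(s,a)$ for a state-action pair, $\mathcal X_h$ for the set of pairs in layer $h$, and $n=(S+1)A$ for the number of pairs.

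In episode $t\le T$, the adversary picks $\ell_t\in\mathbb R^n$, vanishing on $\mathcal X_0$, with full knowledge of the earlier episodes. The learner runs a policy $\pi_t$ and observes only its trajectory and the losses along it. Let $I_t\in\{0,1\}^n$ indicate the visited pairs. Let $q^{P,\pi}(i)$ be the probability that $\pi$ visits $i$, and put $q_t=q^{P,\pi_t}$. The regret is
$$
\mathcal R(T)=\max_\pi\sum_{t=1}^T\langle q_t-q^{P,\pi},\ell_t\rangle .
$$
Let $\mathcal F_t$ contain everything determined before the trajectory of episode $t$, including $\ell_t$ and $\pi_t$. Then $\mathbb E_tI_t=q_t$.

Operations and inequalities on vectors are entrywise. Define
$$
\|g\|=\sum_{h=0}^H\max_{i\in\mathcal X_h}|g(i)|,\qquad \ell_{\infty,h}=\max_{t\le T,\ i\in\mathcal X_h}|\ell_t(i)|,\qquad L=\sum_{h=1}^H\ell_{\infty,h}.
$$

The learner must explore every reachable pair without knowing how to reach it. We let it plan in a model that contains only the transition probability it is sure of. Call $Q$ a *kernel* if it assigns nonnegative weights $Q(s'|i)$ to the transitions between consecutive layers. Its *leak* is
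$$
d_Q(i)=\Big(1-\sum_{s'}Q(s'|i)\Big)_+\quad\text{for } i\notin\mathcal X_H,\qquad d_Q=0\ \text{ on }\mathcal X_H .
$$
Occupancy measures under $Q$ follow the usual recursion:
$$
q^{Q,\pi}(s_0,a)=\pi(a|s_0),\qquad q^{Q,\pi}(s',a)=\pi(a|s')\sum_iQ(s'|i)\,q^{Q,\pi}(i).
$$
In particular, **$q^{Q,\pi}$ is nondecreasing in $Q$**. As $\pi$ varies, these vectors fill the polytope
$$
\Delta(Q)=\Big\{x\ge0:\ \sum_ax(s_0,a)=1,\ \ \sum_ax(s',a)=\sum_iQ(s'|i)x(i)\ \text{ for all }s'\ne s_0\Big\}.
$$
Indeed, $x\in\Delta(Q)$ is the occupancy measure of the policy $\pi(a|s)\propto x(s,a)$, taken to be uniform where $x(s,\cdot)=0$.

Given $T$ and $\delta\in(0,1)$, set
$$
\iota=\ln\frac{5nST}{\delta},\qquad R=\iota\sqrt{SnT},\qquad\beta=\frac RT,\qquad\eta=\sqrt{\frac S{nT}},\qquad\gamma=8\eta^2 .
$$
If $\beta\ge1/2$, the learner plays a fixed policy throughout. Otherwise it runs Algorithm 1.

---

**Algorithm 1: Clipping with a lower model**

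Initialize $y_1=\gamma\mathbf 1$, $P_0=0$ and $C_1=0\in\mathbb R^n$. For $t=1,\dots,T$:

1. **Model.** Let $N_t=\max\{1,\sum_{\tau<t}I_\tau\}$, and let $\hat P_t$ be the empirical transition frequencies (zero at unvisited pairs). Set
$$P_t(s'|i)=\max\Big\{P_{t-1}(s'|i),\ \Big(\sqrt{\hat P_t(s'|i)}-\sqrt{\iota/N_t(i)}\Big)_+^2\Big\},\qquad d_t=d_{P_t}.$$
2. **Project.** Let $x_t$ minimize $\sum_ix(i)\big(\ln\frac{x(i)}{y_t(i)}-1\big)$ over $x\in\Delta(P_t)$.
3. **Play.** Let $v_t(g)$ maximize $\langle x,g\rangle$ over $x\in\Delta(P_t)$, and let $\mathbf e_i$ be the $i$-th unit vector. Run $\pi_t(a|s)\propto z_t(s,a)$, where
$$z_t=(1-2\beta)x_t+\frac\beta n\sum_iv_t(\mathbf e_i)+\beta\,v_t(1/N_t).$$
4. **Update.** Let $\ell_t^c$ be $\ell_t$ clipped to $[-C_t,C_t]$. Put $W_t=2\|C_t\|$ and $r_t=(C_t-\ell^c_t)/W_t$, with $r_t=0$ if $W_t=0$. Set
$$y_{t+1}=x_t+\eta\,(r_t+d_t)\,I_t+\gamma\mathbf 1 .$$
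5. **Threshold.** On each layer, let $C_{t+1}$ be constant and equal to the largest loss magnitude observed so far in that layer.

---

Step 4 needs $\ell_t$ only at the visited pairs. It turns the clipped loss into a reward $r_t\ge0$ with $\|r_t\|\le1$, and adds the leak as a bonus.

**Theorem 2.** *For every $T$ and every adaptive adversary, with probability at least $1-\delta$,*
$$
\mathcal R(T)\le250\,LR=\mathcal O\Big(\sum_{h=1}^H\ell_{\infty,h}\,S\sqrt{AT}\,\log\frac{2SAT}\delta\Big).
$$

**Remark 3.** Theorem 2 implies the bound of Chen and Zhang and improves it by a factor $\sqrt S$. They obtain the improved rate only when every state is reachable and $T$ is large in terms of the smallest reach probability. Like `SCB-RL`, Algorithm 1 is strongly scale-free: multiplying all losses by a positive constant changes neither $r_t$ nor the policies. Each episode requires one convex program in $n$ variables and $n+1$ backward dynamic programs.

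**Proof of Theorem 2.** If $\beta\ge1/2$, then $\mathcal R(T)\le2LT\le4LR$. So assume $\beta<1/2$. Since $n\ge2$ and $\iota\ge2+\ln T$, we have $\eta=\beta/(n\iota)\le1/8$. The harmonic series gives
$$
\sum_t\langle I_t,1/N_t\rangle\le n(2+\ln T)\le n\iota. \tag{2}
$$

Two lemmas compare the model with the true MDP. They are proved in Appendices B.1 and B.2.

**Lemma 4.** *If $Q\le P$ is a kernel, then $\langle q^{P,\pi},g\rangle\le\langle q^{Q,\pi},\,g+\|g\|\,d_Q\rangle$ for all $\pi$ and $g\ge0$.*

**Lemma 5.** *There is an event $\mathcal E$ of probability at least $1-2nSTe^{-\iota}$ on which, for all $t$:*

*(a) $P_t\le P$;*

*(b) $d_t^2\le16S\iota/(HN_t)$;*

*(c) $\langle q^{P,\pi},g\rangle\le3\langle q^{P_t,\pi},\,g+8S\iota\|g\|/N_t\rangle$ for all $\pi$ and $g\ge0$.*

Whenever $P_t\le P$, monotonicity gives $q_t\ge q^{P_t,\pi_t}=z_t$. The three parts of $z_t$ then show that, for all $u\in\Delta(P_t)$,
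$$
q_t\ge(1-2\beta)x_t,\qquad q_t\ge\frac\beta n\,u,\qquad\langle q_t,1/N_t\rangle\ge\beta\langle u,1/N_t\rangle. \tag{3}
$$

We will use Lemma 1 a total of $n+3$ times, of which $n$ are in Lemma 6 below. We work on the event that all these conclusions and $\mathcal E$ hold. Its complement has probability at most $(2nS+n+3)Te^{-\iota}\le\delta$.

Let $\pi^*$ be a best policy in hindsight and $q^*=q^{P,\pi^*}$. Put $\xi_t=|\ell_t-\ell_t^c|=(|\ell_t|-C_t)_+$. We have $\ell^c_t=C_t-W_tr_t$, and $\langle q_t-q^*,C_t\rangle=0$ because $C_t$ is constant on each layer. Therefore
$$
\mathcal R(T)\le\underbrace{\sum_tW_t\langle q^*-q_t,r_t\rangle}_{①}+\underbrace{2\sum_t\max_\pi\langle q^{P,\pi},\xi_t\rangle}_{②}.
$$

**Bounding ①.** Let $u_t=q^{P_t,\pi^*}$ be the comparator as seen in the model. Both $u_t$ and $W_t$ are nondecreasing in $t$. Together with (1), this gives the next lemma, proved in Appendix B.3.

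**Lemma 6.** *On $\mathcal E$, outside an event of probability at most $nTe^{-\iota}$,*
$$
(1-2\beta)\sum_tW_t\langle u_t,r_t+d_t\rangle\le\sum_tW_t\langle I_t,r_t+d_t\rangle+10\,W_TR .
$$

We have $\langle q^*,r_t\rangle\le1$, and Lemma 4 gives $\langle q^*,r_t\rangle\le\langle u_t,r_t+d_t\rangle$. Hence $\langle q^*,r_t\rangle\le2\beta+(1-2\beta)\langle u_t,r_t+d_t\rangle$. Since $\beta T=R$, Lemma 6 yields
$$
①\le12\,W_TR+\sum_tW_t\langle I_t-q_t,r_t\rangle+W_T\sum_t\langle I_t,d_t\rangle .
$$

For the middle term, recall Hoeffding's lemma: $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$. As $\langle I_t,r_t\rangle\in[0,1]$, Lemma 1(a) applies to $Z_t=\langle I_t-q_t,r_t\rangle/\sqrt T-1/(8T)$ with weights $W_t$. It bounds the middle term by $W_T(\iota+1/8)\sqrt T\le W_TR$.

The last sum has at most $HT$ nonzero terms $I_t(i)d_t(i)$. By Cauchy–Schwarz, Lemma 5(b) and (2),
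$$
\sum_t\langle I_t,d_t\rangle\le\sqrt{HT\cdot\frac{16S\iota}H\cdot n\iota}=4R .
$$
Since $W_T\le2L$, we conclude that $①\le17\,W_TR\le34\,LR$.

**Bounding ②.** We have $\|\xi_t\|\le L$. By Lemma 5(c) and (3), every policy $\pi$ satisfies
$$
\langle q^{P,\pi},\xi_t\rangle\le\frac3\beta\Big(n\langle q_t,\xi_t\rangle+8S\iota L\,\langle q_t,1/N_t\rangle\Big).
$$
The right side involves only the learner's own visits. As in Section 3.1, the observed clipping errors telescope:
$$
\sum_t\langle I_t,\xi_t\rangle=\sum_t\big(\|C_{t+1}\|-\|C_t\|\big)\le L .
$$
Apply Lemma 1(b) to $X_t=\langle I_t,\xi_t\rangle$ with $B_t=\|\xi_t\|$, and to $X_t=\langle I_t,1/N_t\rangle$ with $B_t=n$. Using (2) for the second, we get
$$
\sum_t\langle q_t,\xi_t\rangle\le4\iota L,\qquad\sum_t\langle q_t,1/N_t\rangle\le4n\iota .
$$
Since $Sn\iota^2/\beta=R$,
$$
②\le\frac6\beta\big(4n\iota L+32Sn\iota^2L\big)\le216\,LR .
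$$
Adding the two bounds gives $\mathcal R(T)\le250\,LR$. ∎

## 5 Conclusion

Planning in a growing lower estimate of the transitions gives an elementary proof that adversarial MDPs admit scale-free learning. The resulting rate matches that of `UOB-REPS` for a known loss range. We do not know whether the $\sqrt S$ dependence recently obtained for bounded losses can also be achieved when the scale is unknown.

## Appendix A. Omitted details for Section 3

**Proof of Lemma 1.** (a) For each $\tau$ we have $\mathbb E\exp(\sum_{t\ge\tau}Z_t)\le1$. By Markov's inequality, $\sum_{t\ge\tau}Z_t\le\iota$ except with probability $e^{-\iota}$. Take a union bound over $\tau$ and apply (1).

(b) Let $w_t=\max_{\tau\le t}B_\tau$ and $Y_t=X_t/w_t\in[0,1]$, with $0/0=0$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$. Apply (a) to $Z_t=\frac12\mathbb E_tY_t-Y_t$ with the weights $w_t$. ∎

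## Appendix B. Omitted details for Section 4

### B.1 Proof of Lemma 4

From layer $h$ to layer $h+1$, the mass of $q^{Q,\pi}$ drops by $\sum_{i\in\mathcal X_h}q^{Q,\pi}(i)d_Q(i)$, while the mass of $q^{P,\pi}$ stays equal to one. So the nonnegative vector $q^{P,\pi}-q^{Q,\pi}$ has mass at most $\langle q^{Q,\pi},d_Q\rangle$ in every layer. Its inner product with $g$ is therefore at most $\|g\|\langle q^{Q,\pi},d_Q\rangle$. ∎

### B.2 Proof of Lemma 5

Let $\hat p$ be the mean of $m$ independent Bernoulli($p$) variables. Chernoff's bound (Hoeffding, 1963) states that $\Pr(\hat p\ge p')\le e^{-m\,\mathrm{kl}(p',p)}$ for $p'\ge p$, and likewise for the lower tail. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$. This gives the inequality of Okamoto (1959):
$$
\Pr\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\iota/m}\big)\le2e^{-\iota}.
$$

We may draw the successive transitions out of each pair in advance, as an i.i.d. sequence. Put $\epsilon_t=\sqrt{\iota/N_t}$, and let $\mathcal E$ be the event that $|\sqrt{\hat P_t}-\sqrt P|\le\epsilon_t$ for all $t$. At unvisited pairs this inequality is trivial. A union bound over at most $nS$ transitions and $T$ sample sizes gives the stated probability. On $\mathcal E$, Step 1 ensures
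$$
\sqrt P-2\epsilon_t\le\sqrt{P_t}\le\sqrt P,
$$
which proves (a).

For (b), note that $P-P_t\le2\sqrt P(\sqrt P-\sqrt{P_t})\le4\epsilon_t\sqrt P$. Summing over the $S/H$ next states and using Cauchy–Schwarz gives $d_t\le4\epsilon_t\sqrt{S/H}$.

For (c), note that
$$
P\le(\sqrt{P_t}+2\epsilon_t)^2\le(1+1/H)P_t+4(1+H)\epsilon_t^2 .
$$
So the kernel $Q=\min\{P,(1+1/H)P_t\}$ has leak $d_Q\le(S/H)\cdot8H\epsilon_t^2=8S\iota/N_t$. An episode has $H$ transitions, so $q^{Q,\pi}\le(1+1/H)^Hq^{P_t,\pi}\le3q^{P_t,\pi}$. Now apply Lemma 4 to $Q$. ∎

### B.3 Proof of Lemma 6

Write $f_t=r_t+d_t\in[0,2]^n$, $\rho=1-2\beta$ and $|x|_1=\sum_ix(i)$.

**The update.** Define
$$
Z_t(i)=\rho\eta f_t(i)-\ln\frac{y_{t+1}(i)}{x_t(i)}
$$
if $x_t(i)>0$ and $P_t\le P$, and $Z_t(i)=0$ otherwise. Which case applies is $\mathcal F_t$-measurable. We claim that $\mathbb E_te^{Z_t(i)}\le1$.

In the first case, abbreviate $x=x_t(i)$, $y=y_{t+1}(i)$ and $c=\eta f_t(i)$. Since $c\le2\eta\le1/4$, we have $c(c+2\gamma)\le\gamma$. The variable $y$ equals $x+\gamma+c$ with probability $q_t(i)$ and $x+\gamma$ otherwise, and $q_t(i)\ge\rho x$ by (3). Using $x^2/(x+b)\ge x-b$ for $b\ge0$,
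$$
(x+\gamma)\Big(1-\mathbb E_t\frac xy\Big)=\gamma+\frac{q_t(i)\,c\,x}{x+\gamma+c}\ge\gamma+\rho c\,(x-\gamma-c)\ge\rho c\,(x+\gamma).
$$
Thus $\mathbb E_t[x/y]\le1-\rho c\le e^{-\rho c}$, which proves the claim. From now on, assume $\mathcal E$ and the conclusion of Lemma 1(a) for each of the $n$ sequences $Z_t(i)$.

**The projection.** The objective in Step 2 has nonnegative derivative at $x_t$ in the direction of $u_t\in\Delta(P_t)$. This forces $u_t(i)=0$ wherever $x_t(i)=0$, since otherwise the derivative would be $-\infty$. Omitting those coordinates, the derivative condition and $\ln z\le z-1$ give
$$
\Big\langle u_t,\ln\frac{y_t}{x_t}\Big\rangle\le\Big\langle x_t,\ln\frac{y_t}{x_t}\Big\rangle\le|y_t|_1-|x_t|_1 .
$$
By Step 4, $|x_t|_1=|y_{t+1}|_1-\eta\langle I_t,f_t\rangle-n\gamma$. Combining these facts with the definition of $Z_t$,
$$
\eta\big(\rho\langle u_t,f_t\rangle-\langle I_t,f_t\rangle\big)\le\langle u_t,Z_t\rangle+\Big\langle u_t,\ln\frac{y_{t+1}}{y_t}\Big\rangle+\big(|y_t|_1-|y_{t+1}|_1\big)+n\gamma. \tag{4}
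$$

**The sum.** Multiply (4) by $W_t$ and sum over $t$. The weights $W_t$ and $W_tu_t(i)$ are nonnegative and nondecreasing in $t$. On $\mathcal E$, every point of $\Delta(P_t)$ has mass at most one per layer, so $|u_T|_1\le H+1$.

- By Lemma 1(a) in each coordinate, the first term contributes at most $W_T(H+1)\iota$.
- We have $\gamma\le y_t\le2$, so each suffix sum of $\ln(y_{t+1}(i)/y_t(i))$ telescopes to at most $\ln(2/\gamma)\le\iota$. By (1) in each coordinate, the second term contributes at most $W_T(H+1)\iota$.
- We have $n\gamma\le|y_t|_1\le n\gamma+2(H+1)$. By (1), the third term contributes at most $2W_T(H+1)$.

Finally, divide by $\eta$ and use $H+1\le2S$ and $\iota\ge2$:
$$
\sum_tW_t\big(\rho\langle u_t,f_t\rangle-\langle I_t,f_t\rangle\big)\le W_T\Big(\frac{6S\iota}{\eta}+8n\eta T\Big)=W_T(6\iota+8)\sqrt{SnT}\le10\,W_TR .\qquad∎
$$
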